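\documentclass[a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}

\title{Scalar Linear Index Codes of Length $MAIS=n-3$:\\
A Matroid Criterion when Two Sessions Share a Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An index coding problem with $n$ messages and $MAIS=n-3$ is dual to a network with three unicast sessions. Choudhary, Gummadi and Krishnan constructed codes of length $n-3$ for some of the problems in which all three sessions pass through one bottleneck, and Cai and Han characterized the solvable networks with such a bottleneck. We treat the larger class in which only two sessions need share a bottleneck and the third is arbitrary. In this class, a scalar linear index code of length $n-3$ exists over some finite field if and only if the side information is consistent with a matroid of rank three. The matroid is not assumed to be representable. For arbitrary problems with $MAIS=n-3$, we show that every minimal exception to this criterion comes from a $k_3$ configuration with $k\geq 9$, and we give an exception with $k=9$. We also give a problem with ten messages that has no such matroid and still meets the $MAIS$ bound by splitting messages in half. Our scalar codes are in general not binary, and this cannot be avoided.
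\end{abstract}

\section{Introduction}
An index coding (IC) problem \cite{BiK} has one sender, $n$ messages and $n$ receivers. Receiver $v$ wants message $v$ and already holds a set $S(v)$ of other messages. The side-information graph $G$ has an edge $(u,v)$ whenever $u\in S(v)$. Let $\tau$ be the least size of a feedback vertex set (FVS) of $G$, and let $MAIS=n-\tau$ be the size of a largest acyclic induced subgraph. The broadcast rate $\beta(G)$ and the optimal scalar linear length $mrk_{\F}(G)$ over a finite field $\F$ satisfy \cite{BBJK}
\[
MAIS=n-\tau\leq\beta(G)\leq mrk_{\F}(G).
\]

Ong \cite{Ong} proved that equality holds throughout when $\tau\leq2$. For $\tau=3$ it can fail, as the bidirected $5$-cycle shows. Choudhary, Gummadi and Krishnan \cite{CGK} turned the case $\tau=3$ into a three-unicast network coding problem. They singled out \emph{Class I}, where one vertex lies on every source--receiver path of all three sessions. Their main theorem gives binary codes of length $n-3$ for a subclass, \emph{Class Ia}, defined by restricting how the other paths intersect. They ask which further problems with $\tau=3$ attain the bound. The strongest result we know in this direction is that of Cai and Han \cite{CaH}. For three-pair networks with a common bottleneck they gave a necessary and sufficient condition for solvability, and showed that linear codes over $\F_2$ or $\F_3$ suffice.

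We go beyond the common bottleneck. A scalar linear code of length $n-3$ yields a rank-three matroid on the messages in which $S(v)$ spans $v$ for every $v$. We call any matroid with this property a \emph{matroid solution}. Our results are as follows.
\begin{itemize}
\item \emph{Class II} consists of the problems with $\tau=3$ in which two sessions share a bottleneck. Such a problem has a scalar linear code of length $n-3$ over some finite field if and only if it has a matroid solution (Theorem \ref{main}). All Class I problems have one, and so does every problem that passes a simple merging test.
\item Among all problems with $\tau=3$, every minimal exception to this criterion is built from a $k_3$ configuration with $k\geq9$ (Theorem \ref{general}).
\item Outside Class II the criterion can fail, already with nine messages. Moreover, $\beta=MAIS=n-3$ is possible with no matroid solution at all (Section \ref{limits}).
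\end{itemize}
The field must be allowed to vary, even within Class I (Remark \ref{binary}). The criterion concerns scalar linear codes, and we do not characterize all problems with $\beta=n-3$.

Matroid solutions are the index coding form of the matroidal networks of Dougherty, Freiling and Zeger \cite{DFZ}. It is known that scalar linear solvability is equivalent to the existence of a \emph{representable} matroid solution \cite{DFZ,KiM}. The point here is to remove representability. Gadouleau \cite{Gad} used uniform matroids in this way for $\tau=2$ and for graphs of minimum in-degree $\tau$. Our geometric lemma combines two existing ideas. One is the point-by-point construction of configurations, which goes back to Steinitz (see \cite{Gru,LiM}). The other is the use of dependencies among incidence equations, as in projective rigidity \cite{BLS}. The realizability of sparse incidence systems is also studied in \cite{Spa}, and we make no claim of novelty for that lemma.

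Section \ref{prelim} recalls the duality and introduces minors. Section \ref{geom} passes from matroid solutions to points and lines. Section \ref{tauthree} treats arbitrary problems with $\tau=3$, Section \ref{classtwo} treats Class II, and Section \ref{limits} gives the two examples.

\subsection{Notations and Terminology}
Graphs are directed, with vertex set $V$. If $u\in S(v)$, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. Side-information graphs have no loops, but their minors may, and a loop counts as a cycle. A \emph{$k_3$ configuration} has $k$ points and $k$ lines, with three points on each line, three lines through each point, and at most one point common to two lines. The only ones with $k\leq8$ are the Fano and M\"obius--Kantor configurations. They embed in the projective planes over $\F_2$ and $\F_3$ respectively, and neither embeds in the real projective plane \cite{Gru}.

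\section{Preliminaries}\label{prelim}
\subsection{The dual of an index code}
\begin{definition}
A \emph{solution of $G$ over a field $\F$} is a map $f:V\to\F^3$ whose image spans $\F^3$ and which satisfies $f(v)\in\mathrm{span}\,f(S(v))$ for all $v$. A \emph{matroid solution} is a rank-three matroid on $V$ with $v\in\mathrm{cl}(S(v))$ for all $v$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2]{CGK}}; see also \cite{Maz,ShD}]\label{dual}
A side-information graph has a scalar linear index code of length $n-3$ over a finite field $\F$ if and only if it has a solution over $\F$.
\end{theorem}

Every FVS spans every matroid solution. Hence a matroid solution forces $\tau\geq3$, and an FVS of size three is a basis.

A solution over $\overline{\F}_p$ is defined over a finite field of characteristic $p$. A solution over $\R$ also gives one over a finite field. Indeed, its coordinates, its coefficients and the inverse of a nonzero $3\times3$ minor generate a finitely generated ring, and we reduce modulo a maximal ideal.

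Reversing all edges of a loopless graph preserves solvability over $\F$. This is because a solution exists exactly when some matrix with unit diagonal, and other nonzero entries only on edges, has corank at least three.

\subsection{Minors and critical graphs}
Let $v$ be a vertex with no loop and with exactly one parent or exactly one child. To \emph{bypass} $v$ is to delete it and join each of its parents to each of its children. This preserves $\tau$. A \emph{minor} is obtained by deleting edges, deleting vertices and bypassing vertices.

A solution of a minor extends to $G$. A deleted vertex gets the zero vector. A bypassed vertex copies its only parent, or else carries the combination of its parents that its only child needs.

Call $G$ \emph{critical} if it has a matroid solution and none of its proper minors has one. A graph with $\tau=3$ and a matroid solution has a critical minor, and this minor also has $\tau=3$.

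\begin{lemma}\label{critical}
Let $G$ be critical. If $G$ has a loop, then it has a solution over every infinite field. Otherwise the following hold for every matroid solution $M$.
\begin{enumerate}
\item Every vertex $v$ has at least two children, and $S(v)\cup\{v\}$ is a circuit of size three or four.
\item Suppose $w\notin Z\subseteq V$, every edge leaving $Z$ ends in $w$, and $V\setminus Z$ has rank three. Then $Z=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
No vertex has rank zero, since it could be deleted. If $v$ has a loop, represent the rank-two matroid $M/v$ in $\F^2$ and give $v$ a third basis vector. This is a solution.

Now let $G$ be loopless. No edge can be deleted, so $S(v)\cup\{v\}$ is a circuit. If $v$ had at most one parent or at most one child, then $M\setminus v$ would solve the graph obtained by deleting or bypassing $v$. This proves 1).

In 2), suppose $Z\neq\emptyset$. Every vertex of $Z$ has a path to $w$ through $Z$, since the others could be deleted. By 1), every vertex of $Z$ has a child in $Z$, so $Z$ contains a cycle. Keep this cycle and a shortest path from it to $w$. Delete the rest of $Z$ and all other edges entering $Z\cup\{w\}$. Making the remaining vertices of $Z$ parallel to $w$ gives a matroid solution. Now $w$ has one parent and can be bypassed, contrary to criticality.
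\end{IEEEproof}

A vertex $v$ with two parents is \emph{tied}, and its \emph{block} is $B(v)=S(v)\cup\{v\}$. A vertex with three parents is \emph{free}, and its block is $B(v)=S(v)$.

\section{A Relationship of Index Coding with Point--Line Geometries}\label{geom}
In this section and the next, $\F$ is $\R$ or an algebraically closed field.

A \emph{geometry} is a finite set of points with a family of \emph{lines}. Each line has at least three points, and two lines share at most one. For a set $Y$ of points, let $\LL(Y)$ be the set of lines with at least three points in $Y$. They make $Y$ a geometry. Put
\[
\delta(Y)=|Y|-\sum_{L\in\LL(Y)}(|L\cap Y|-2).
\]
Call $Y$ \emph{tight} if it is minimal subject to $|Y|\geq2$ and $\delta(Y)\leq1$. A tight set has at least two lines and is contained in their union. Write $\LL=\LL(Y)$ and $X=\bigcup\LL$, and let $d(x)$ be the number of lines of $\LL$ through $x$. For tight $Y$ we then have
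\begin{equation}\label{expand}
\delta(Y)=|X|-\sum_{L\in\LL}(|L|-2)+\sum_{x\in X\setminus Y}(d(x)-1).
\end{equation}

A \emph{drawing} maps the points injectively into the projective plane over $\F$ so that each line lands in a projective line. Three points form a \emph{false triple} if they are collinear in the drawing but not in the geometry. A drawing with no false triple is \emph{faithful}.

\begin{lemma}\label{draw}
\begin{enumerate}
\item A geometry with no tight set has a faithful drawing.
\item A tight set $Y$ with $\delta(Y)=1$ has a drawing with at most one false triple. If there is one, adding it as a new line makes $Y$ a $k_3$ configuration.
\item A tight set $Y$ with $\delta(Y)=0$ is a $k_3$ configuration.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Counting incidences within a geometry $Y$ gives
\begin{equation}\label{degrees}
\sum_{x\in Y}d(x)\leq3\sum_{L\in\LL(Y)}(|L\cap Y|-2)=3(|Y|-\delta(Y)).
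\end{equation}
In 3), minimality and the identity $\delta(Y\setminus x)=\delta(Y)+d(x)-1$ give $d(x)\geq3$ for all $x$. Thus (\ref{degrees}) is an equality, which proves 3).

We prove 1) and 2) together by induction, writing $Y$ for the geometry. By (\ref{degrees}), some point $x$ lies on at most two lines. Draw $Y\setminus x$ faithfully. If $x$ is on two lines, put it at their intersection, which is unused by faithfulness. Otherwise put it generically on its line or in the plane. Among the drawings of $Y$ that are faithful on $Y\setminus x$, choose one with the fewest false triples.

Suppose $\{x,y,z\}$ is false. Let $m$ be the line of $Y$ through $y$ and $z$, or the pair $\{y,z\}$ if there is no such line. Regard the homogeneous coordinates of the points, the lines and $m$ as unknowns. Impose an equation $\ell\cdot u=0$ for each incidence, and one extra equation for $x\in m$.

If the differentials of these equations were independent at our drawing, we could violate the extra equation while keeping all other equations and all inequalities. Over $\R$ this is the implicit function theorem, and over an algebraically closed field it is the Jacobian criterion. The number of false triples would drop. So the differentials are dependent.

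A dependency with coefficients $\omega_{u\ell}$ gives $\sum_\ell\omega_{u\ell}\ell=0$ at each point and $\sum_u\omega_{u\ell}u=0$ at each line. The drawn points are distinct. The drawn lines are also distinct, by faithfulness on $Y\setminus x$. Hence every point and every line in the support of $\omega$ has at least three incidences in that support.

Let the support have point set $Z$, $b$ lines and $c$ incidences. Then $c\geq3|Z|$ and $c\geq3b$, so $c\geq|Z|+2b$. At most one incidence is the extra one, so
\[
c-1-2b\leq\sum_{L\in\LL(Z)}(|L\cap Z|-2)=|Z|-\delta(Z).
\]
Therefore $\delta(Z)\leq1$, which is impossible in 1).

In 2) it forces $Z=Y$ and equality everywhere. The support then consists of all incidences of $Y$ and the three incidences of $m$ with $x,y,z$, and every point and line has exactly three. So $Y$ with the new line $\{x,y,z\}$ is a $k_3$ configuration. The triple is unique, because it consists of the points lying on exactly two lines of $Y$.
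\end{IEEEproof}

In 2), no two points of the false triple lie on a line of $Y$. So we can add further points, each generic on one line of $Y$, without creating another false triple.

\begin{lemma}\label{relax}
Let $G$ be critical and loopless, with $\varphi$ free vertices. There is a geometry $\Gamma$ of rank three, whose $N$ points partition $V$, with the following properties.
\begin{enumerate}
\item The block of a tied vertex occupies three distinct collinear points. The block of a free vertex occupies three noncollinear points. In particular, $\Gamma$ is a matroid solution.
\item The lines arise from the blocks of the tied vertices by repeatedly uniting two lines that share at least two points.
\item $\delta(\Gamma)\geq\varphi+n-N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix a matroid solution $M$. Begin with one point for each vertex and one line $B(v)$ for each tied $v$. Suppose two lines share two points. If these points are parallel in $M$, identify them. Otherwise unite the lines. Repeat as long as possible.

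Throughout, each point has rank one in $M$ and each line has rank two. This gives 1) and 2). For 3), consider the number of points, plus twice the number of lines, minus the number of incidences. It starts at $\varphi$ and ends at $\delta(\Gamma)$. Every step removes at least two incidences. So uniting lines does not decrease it, and each of the $n-N$ identifications increases it.
\end{IEEEproof}

A drawing of $\Gamma$ that spans the plane is a solution of $G$, provided the block of no free vertex is a false triple.

\section{Index Coding Problems with $\tau=3$}\label{tauthree}
We first describe the graphs on which the construction can fail.

\begin{definition}\label{config}
Let $G$ be loopless, with every vertex tied or free and lying in exactly three blocks. It is a \emph{configuration graph of order $k$} in either of two cases.
\begin{enumerate}
\item[(i)] At most one vertex is free, and the blocks form a $k_3$ configuration.
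\item[(ii)] No vertex is free, and there is a set $T$ of at least two vertices with the following property. Uniting into one line all blocks with at least two vertices in $T$, and shrinking $T$ to a point, gives a $k_3$ configuration.
\end{enumerate}
\end{definition}

\begin{theorem}\label{general}
Let $G$ have $\tau=3$ and a matroid solution.
\begin{enumerate}
\item If some critical minor of $G$ is not a configuration graph, then for every prime $p$ there is a scalar linear index code of length $n-3$ over a finite field of characteristic $p$.
\item If there is no such code over any finite field, then every critical minor of $G$ is a configuration graph of order at least nine.
\end{enumerate}
\end{theorem}

In the next two propositions, $G$ is critical and loopless with $\tau=3$, and $\Gamma$ is given by Lemma \ref{relax}. If $\Gamma$ has no tight set, Lemma \ref{draw} gives a solution. So we fix a tight set $Y$, with $\LL$ and $X$ as in (\ref{expand}).

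\begin{proposition}\label{parallel}
If $N<n$, then $G$ has a solution over $\F$.
\end{proposition}
\begin{IEEEproof}
List the three vertices of an FVS first and the others in topological order. Order the points by their first vertices, and call the first three points \emph{sources}. If any other point has a tied first vertex $v$, \emph{assign} it to the line containing $B(v)$. Let $g\leq\varphi$ be the number of points that are neither sources nor assigned.

The two earliest points of a line $L$ are not assigned to it. So $L$ receives $|L|-2-\kappa(L)$ points, for some $\kappa(L)\geq0$. Counting points gives
\[
\sum_L\kappa(L)=3+g-\delta(\Gamma)\leq3-(\varphi-g)-(n-N)\leq2.
\]
Let $u$ be the number of points of $X$ not assigned to a line of $\LL$. These points span $X$, so $u\geq3$. By (\ref{expand}),
\[
1\geq\delta(Y)=u-\sum_{L\in\LL}\kappa(L)+\sum_{x\in X\setminus Y}(d(x)-1).
\]
It follows that $\delta(Y)=1$, $u=3$, $g=\varphi$, $\kappa(L)=0$ for $L\notin\LL$, and $d(x)=1$ on $X\setminus Y$.

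Draw $Y$ by Lemma \ref{draw}, and add $X\setminus Y$ generically on the lines of $\LL$. Let $y_1,y_2,y_3$, in order, be the points counted by $u$. They form a basis of this drawing. Let $\gamma_i(x)$ be the coordinates of $x\in X$ in that basis. Then $\gamma_i(x)=0$ if $y_i$ comes after $x$.

We now define $f$ on all points in order. The sources get a basis of $\F^3$. A point $x$ assigned to a line of $\LL$ gets
\[
f(x)=\sum_i\gamma_i(x)\,c_i\,f(y_i),
\]
where $c_1,c_2,c_3$ are generic scalars. We place it as soon as the $y_i$ occurring in this formula have been placed. Every other point gets a generic combination of the vectors at the parents of its first vertex.

The points remain distinct. A point given by the formula involves at least two of the $y_i$. It therefore moves with the last $c_i$ involved, and avoids the points placed before that $y_i$. Any other non-source point is generic on a line or in the plane, and avoids all points placed before it. Up to $y_3$, the only line of $\LL$ that can receive points is the one through $y_1$ and $y_2$. So these choices create no false triple among $y_3$ and the points preceding it. Hence $f(y_1),f(y_2),f(y_3)$ are independent, and the points of $X$ are also distinct from one another.

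The lines of $\LL$ are collinear by the formula. Every other line is collinear because all its points after the first two are assigned to it. Thus all tied vertices are satisfied. Since $g=\varphi$, every free vertex is the first vertex of a non-source point, and is satisfied by construction.
\end{IEEEproof}

\begin{proposition}\label{simple}
If $N=n$ and $G$ has no solution over $\F$, then $G$ is a configuration graph. Moreover, either its configuration embeds in the plane over $\F$, or $G$ is of type (i) with no free vertex.
\end{proposition}
\begin{IEEEproof}
Points are now vertices. Say that a line \emph{owns} a tied vertex if it contains that vertex's block. By Lemma \ref{relax}, a line made of $t$ blocks has at most $t+2$ points. So the number $e(L)$ of vertices on $L$ not owned by $L$ is at most two. Let $o$ be the number of vertices of $X$ owned by no line of $\LL$. Then (\ref{expand}) becomes
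\begin{equation}\label{budget}
\delta(Y)=o+\sum_{L\in\LL}(2-e(L))+\sum_{x\in X\setminus Y}(d(x)-1).
\end{equation}
All terms are nonnegative, so $o\leq1$. Edges from $V\setminus X$ can enter $X$ only at a vertex counted by $o$. Lemma \ref{critical} therefore gives $X=V$.

We shall use the following observation.

$(*)$ Let $L\in\LL$ have $|L\cap Y|=3$ and $e(L)=2$. If every vertex of $L\setminus Y$ is owned by $L$ and lies only in blocks of vertices owned by $L$, then $L\subseteq Y$.

Indeed, $L$ owns exactly one vertex of $Y$, and all edges leaving $L\setminus Y$ end there. So Lemma \ref{critical} applies.

If $\delta(Y)=0$, then all terms of (\ref{budget}) vanish and $Y$ is a $k_3$ configuration. By $(*)$ we have $V=Y$, and $G$ is of type (i) with no free vertex. So assume $\delta(Y)=1$, and draw $Y$ by Lemma \ref{draw}.

\emph{Case 1: some vertex $w$ is free.} Then $o=1$ and the other terms vanish. Hence $w$ is the only free vertex and all lines belong to $\LL$. Add $V\setminus Y$ generically. The result is not a solution, so $B(w)$ is the false triple.

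Suppose $w\notin Y$. Then $w$ lies on just one line, and this line misses two vertices $y,z$ of $B(w)$. Adding the line $\{w,y,z\}$ to $\Gamma$ gives a matroid solution that does not need the third parent of $w$. This contradicts criticality. So $w\in Y$, and $(*)$ gives $V=Y$. Thus $G$ is of type (i).

\emph{Case 2: all vertices are tied.} There are $2n$ edges, so every vertex has exactly two children and lies in three blocks.

If $o=0$, then all lines belong to $\LL$. Some vertex $v\notin Y$ lies on two of them, since otherwise the generic extension is a solution. If $o=1$, there is a single line outside $\LL$. It is a block $B(w)$, and we choose $v\in B(w)\setminus Y$. In both situations $v$ is on exactly two lines, and every other vertex outside $Y$ is on exactly one line of $\LL$. Place those other vertices generically.

There is no unused position for $v$ on both of its drawn lines. So these lines meet at a vertex $x$ that is already placed. In $\Gamma$, the vertex $x$ is not on both lines, so it forms a false triple with two vertices of one of them. That line cannot belong to $\LL$. Hence $o=1$, $B(w)=\{v,y,z\}$, the false triple is $\{x,y,z\}$, and $x$ and $v$ lie on a line $L'\in\LL$.

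By $(*)$, all other lines of $\LL$ lie in $Y$. Write $L'\cap Y=\{x,r,s\}$ and $T=L'\setminus\{r,s\}$. Each of $r,s$ lies on three lines, and so in only one block of $L'$. No block contains both. Such a block would share at most one vertex with the other blocks of $L'$, and could not have been united with them. So the blocks of $L'$ are exactly those with at least two vertices in $T$. Shrinking $T$ to $x$ gives $Y$ with the new line $\{x,y,z\}$. Thus $G$ is of type (ii).

In both cases the drawing of $Y$ embeds the configuration.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{general}]
Apply Lemma \ref{critical} and Propositions \ref{parallel} and \ref{simple} to a critical minor. Taking $\F=\overline{\F}_p$ gives 1). For 2), take $\F=\R$. The minor is then a configuration graph. If its order were at most eight, its configuration would not embed over $\R$. It would be of type (i) with no free vertex, and an embedding over $\F_2$ or $\F_3$ would solve it.
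\end{IEEEproof}

The same count gives a polynomial-time sufficient condition. Let $G$ be loopless, with $|S(v)|\geq2$ for all $v$. The \emph{merging test} starts with a line $S(v)\cup\{v\}$ for each $v$ that has exactly two parents. If two lines share two vertices, it unites them. Otherwise, if a line contains $S(v)$ but not $v$, it adds $v$ to that line. It repeats these steps as long as possible. The graph \emph{passes} if $V$ does not become a line.

\begin{proposition}\label{test}
A graph that passes the merging test has a matroid solution. Suppose in addition that it is strongly $2$-connected, and that for at least two vertices $v$ the set $S(v)$ lies in no final line. Then it has a scalar linear index code of length $n-3$ in every prime characteristic.
\end{proposition}
\begin{IEEEproof}
The final lines form a geometry of rank three. For each $v$, either $S(v)\cup\{v\}$ lies in a line or $S(v)$ spans. This is a matroid solution.

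Let a line own the vertices whose starting lines were united into it, and the vertices that were added to it or to its parts. Uniting has priority, so no vertex is owned twice. Each line has at most two vertices that it does not own. So (\ref{budget}) holds for any tight set, with nonnegative terms. If $X=V$, the two given vertices show that $o\geq2$. If $X\neq V$, strong $2$-connectivity gives two vertices of $X$ with a parent outside $X$, and again $o\geq2$. Hence there is no tight set, and Lemma \ref{draw} applies.
\end{IEEEproof}

\section{Class II Problems}\label{classtwo}
Fix an FVS $\{0,1,2\}$. In the dual network of \cite{CGK}, the paths of session $i$ correspond to the cycles that meet this FVS only in $i$. Suppose that a further vertex $3$ lies on all paths of sessions $1$ and $2$, or on all paths of all three sessions. These conditions take the following form.

\begin{definition}
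Let $G$ have $\tau=3$. It is in \emph{Class II} if it has four distinct vertices $0,1,2,3$, called \emph{terminals}, such that every cycle avoiding $0$ contains at least two of $1,2,3$. It is in \emph{Class I} if the terminals can be chosen so that every cycle contains at least two of them.
\end{definition}

Class I is contained in Class II. The definition of Class II says nothing about the cycles through $0$. We can now state the main result.

\begin{theorem}\label{main}
A Class II problem has a scalar linear index code of length $MAIS=n-3$ over some finite field if and only if it has a matroid solution. In particular, such a code exists for every Class I problem, and for every Class II problem that passes the merging test. If there is no matroid solution, the optimal scalar linear length is $n-2$ over every finite field.
\end{theorem}

\begin{example}
For $i\in\{1,2,3\}$, taken cyclically, let $S(c_i)=\{i,0\}$ and $S(i)=\{c_{i+1},i-1\}$. Let $S(0)=\{c_1,c_2,c_3\}$. No step of the merging test applies, so this graph passes. It is in Class II. It is not in Class I for any choice of terminals. The three $2$-cycles would force the terminals to be $0,c_1,c_2,c_3$, and the cycle $(1,2,3)$ misses them.
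\end{example}

An \emph{$ij$-link} is a path from terminal $i$ to terminal $j$ with no terminal in its interior. In Class II there is an $ij$-link for all distinct $i,j\in\{1,2,3\}$, since otherwise the other two terminals would form an FVS. In Class I the same holds for any two distinct terminals.

\begin{lemma}\label{closed}
A minor with $\tau=3$ of a Class II graph is in Class II. The same holds for Class I.
\end{lemma}
\begin{IEEEproof}
Only the removal of a terminal $v$ needs attention. Any two terminals lie in a common FVS of size three. So deleting $v$ would give $\tau\leq2$. Suppose $v$ is bypassed, and let $u$ be its only parent or only child. Every cycle through $v$ contains $u$. Thus $u$ is not a terminal, since that would again give $\tau\leq2$. We let $u$ take the place of $v$.
\end{IEEEproof}

\subsection{Configuration graphs in Class II}
\begin{proposition}\label{noexception}
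Every configuration graph of order $k\geq9$ in Class II has a solution over $\R$.
\end{proposition}
\begin{IEEEproof}
View each line of the configuration as the union of its blocks. Definition \ref{config} has two consequences.
\begin{enumerate}
\item[(a)] A block with two vertices on a line belongs to that line.
\item[(b)] In type (ii), two blocks belonging to lines through $T$ meet only inside $T$.
\end{enumerate}
For (b), note that a vertex outside $T$ lies on three lines, and hence in just one block of each. Also, a tied vertex has two children and a free vertex has three.

Consider a non-terminal $v$ and paths whose interior avoids the terminals. Let $A(v)$ be the set of $i\in\{1,2,3\}$ that reach $v$, and let $D(v)$ be the set of those reached from $v$. The non-terminals induce an acyclic graph, and all in-degrees and out-degrees are at least two. So both sets are nonempty. They are disjoint by the Class II condition. The non-terminals are therefore partitioned into the sets
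\begin{align*}
P_i&=\{v:A(v)=\{i\}\},\\
Q_j&=\{v:|A(v)|=2,\ D(v)=\{j\}\}.
\end{align*}
The parents of a vertex of $P_i$ lie in $P_i\cup\{i,0\}$. The children of a vertex of $Q_j$ lie in $Q_j\cup\{j,0\}$.

\emph{Counting lines.} In topological order, the first vertex of $P_i$ has parents $i$ and $0$. By (a) and induction, the blocks of all vertices of $P_i$ belong to one line. In type (i) this means $|P_i|\leq1$.

The last vertex $q$ of $Q_j$ has children $j$ and $0$. It is tied, and lies in $B(q)$, $B(j)$ and $B(0)$. Suppose there is a next-to-last vertex $q'$. Two of $q,j,0$ are its children, so two blocks share $q$ and $q'$. By (a) and (b), we are in type (ii) and $q\in T$. Going backwards through $Q_j$, each vertex lies in the blocks of two children, and these belong to lines through $T$. By (b) it lies in $T$, so its own block also belongs to a line through $T$.

In every case, then, the blocks of $Q_j\cup\{j,0\}$ belong to at most three lines. In type (i) we have $|Q_j|\leq1$.

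Suppose $0$ is tied. It has two children and two parents, so at most two of the $P_i$ and two of the $Q_j$ are nonempty. There is one line for $B(0)$, at most two for the $P_i$, and at most $2+2+1$ more for the sets $Q_j\cup\{j\}$. This gives $k\leq8$.

So $0$ is free and the type is (i). Since $k=n\geq9$, at least five of the six sets $P_i,Q_j$ are nonempty. Reversing all edges gives a Class II graph of type (i) with the dual configuration, and puts a vertex of $Q_j$ into $P_j$. Reversal preserves solvability. We may therefore assume that $P_i=\{p_i\}$ for all $i$, $Q_1=\{q_1\}$ and $Q_2=\{q_2\}$. Let $q_3$ be the vertex of $Q_3$ if there is one, and put $q_3=3$ otherwise.

\emph{The code.} Let $R_i=\{i,p_i\}$ and $C_j=\{j,q_j\}$, and write $\{i,j,l\}=\{1,2,3\}$. The children of $0$ are $p_1,p_2,p_3$. The vertex $q_j$ has one parent in $R_i$ and one in $R_l$. No vertex has two children in $C_j$, since their blocks already share $q_j$. Hence, if $p_i\notin S(0)$, then $p_i$ has one child in $C_j$ and one in $C_l$.

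Let $E_j=\{i:p_i\in S(q_j)\}$. Choose a basis $f(0),f(1),f(2)$ of $\R^3$ and set
\begin{align*}
f(3)&=-f(1)-f(2)-bf(0),\\
f(p_i)&=f(i)+t_if(0),\qquad f(q_j)=f(j).
\end{align*}
The vectors at the parents of $q_j$ sum to $-f(j)$ provided
\begin{equation}\label{system}
\sum_{i\in E_j}t_i=b\qquad(j=1,2,3).
\end{equation}
Then every vertex other than $0$ is satisfied. Write $S(0)=\{q_1,q_2,y\}$.

Suppose $y=q_3$. It is enough to solve (\ref{system}) with $b=1$. Each $E_j$ is nonempty, since otherwise $j$ would have the three parents $p_i,p_l,q_j$. Each $i$ belongs to some $E_j$, since $i$ has only one child besides $p_i$. Up to three distinct subsets of $\{1,2,3\}$ of size one or two have independent incidence vectors over $\R$, unless they are $\{i\},\{l\},\{i,l\}$. That family omits an index. So (\ref{system}) is solvable.

Suppose $y\neq q_3$, so that $q_3=3$. Apart from $B(0)$, no block contains $y$ together with $q_1$ or $q_2$. So $y\notin\{1,2\}$, and $y$ has no child in $C_1\cup C_2$. This excludes $y=p_3$. By symmetry $y=p_1$, with children $0$ and $3$. Then $E_3=\{1,2\}$ and $E_2\subseteq\{3\}$.

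The children of $1$ are now $p_1$ and $q_2$. So the second parent of $2$ lies in $R_3$, and both vertices of $R_3$ have a child in $C_2$. The parent of $q_1$ in $R_3$ must then be $p_3$, that is, $3\in E_1$. If $E_2=\{3\}$, take $b=t_1=t_3=1$ and $t_2=0$. If $E_2=\emptyset$, take $b=0$, $t_1=1$, $t_2=-1$, and choose $t_3$ to satisfy the equation for $E_1$. In both cases $f(0)=f(p_1)-f(q_1)$, so $0$ is satisfied.
\end{IEEEproof}

\subsection{Class I problems}
The next proposition is in the setting of Cai and Han \cite{CaH} and should be regarded as a form of their result. We include a short proof that $\tau=3$ is the only condition needed.

\begin{proposition}\label{classone}
Every Class I graph has a solution over $\overline{\F}_3$.
\end{proposition}
\begin{IEEEproof}
By deleting and bypassing vertices, and by Lemma \ref{closed}, we may assume that every vertex has at least two parents and two children. Then each non-terminal is reached from at least two terminals and reaches at least two others, along paths through non-terminals. So the non-terminals split into sets $V_A$, where $A$ is the pair of terminals that reach them. Edges enter $V_A$ only from $A$, and leave it only for the complementary pair $\bar A$.

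Give the terminals spanning vectors with sum zero. It suffices that each terminal $j$ receive every other $f(i)$ with total coefficient $1$.

A set $V_A$ with one vertex can deliver any array of coefficients of rank at most one on $A\times\bar A$. A larger $V_A$ can deliver any array. To see this, note that its last vertex is a parent of both terminals in $\bar A$, and its next-to-last vertex is a parent of one of them, say $j$. Give the last vertex the vector wanted by the other terminal, or a generic one if that is zero. Give the rest generic vectors in the span of $f(A)$. Then $j$ can form any vector in this span.

The twelve pairs $(i,j)$ are the edges of a cube whose faces are the sets $A\times\bar A$. Two edges of a face are adjacent if they agree in one coordinate. Call a face \emph{active} if $|V_A|=1$. Call a cube edge \emph{open} if it is an edge of $G$ or lies in a face with $|V_A|\geq2$, and \emph{closed} otherwise. Coefficients on open edges can be corrected at will. Every closed edge lies in an active face, because all links exist. We need arrays of rank at most one on the active faces that sum to $1$ on every closed edge.

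An array has rank at most one if it is supported on two adjacent edges. The same holds if all four entries are $\pm1$ and their product is $1$. Given a set of active faces, put $-1$ on the edges shared by two of them and $1$ on their other edges. The sums are correct, since $-2=1$. This \emph{sign rule} gives rank one on a face with an even number of neighbours in the set. It also works on a face with an open edge, where we may change a sign.

If four active faces form a belt, apply the rule to them. They cover all twelve edges. Otherwise at most four faces are active. If exactly four are, apply the rule to three mutually adjacent ones. The fourth face has two adjacent edges left, and we put $1$ on them.

If at most three faces are active, apply the rule to all of them. It fails only if some active face $F$ has no open edge and exactly one active neighbour $F'$. A third active face is then opposite to $F$. Label the terminals so that $F=\{0,1\}\times\{2,3\}$ and $F'=\{0,2\}\times\{1,3\}$.

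If $(0,1)$ and $(2,3)$ were both closed, the two vertices belonging to $F$ and $F'$ would meet all $ij$-links with $i<j$. They would form an FVS, contrary to $\tau=3$. So one of these edges is open. Put $1$ on all edges of $F$, and of its opposite face if that is active. The remaining closed edges lie among two adjacent edges of $F'$, and we put $1$ on them.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{main}}
A code of length $n-3$ gives a matroid solution by Theorem \ref{dual}. Conversely, suppose $G$ has a matroid solution but no such code. By Theorem \ref{general} and Lemma \ref{closed}, it has a minor in Class II that is a configuration graph of order at least nine. Proposition \ref{noexception} solves this minor over $\R$. So $G$ has a solution over a finite field, a contradiction.

The two special cases follow from Propositions \ref{classone} and \ref{test}. Finally, sending one message of a minimum FVS uncoded leaves a problem with $\tau=2$. So length $n-2$ is always achievable by \cite{Ong}. \hfill$\blacksquare$

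\begin{remark}\label{binary}
Binary scalar codes do not suffice even in Class I. Let
\begin{gather*}
S(p)=\{1,2\},\quad S(q)=\{0,2\},\quad S(3)=\{p,q\},\\
S(0)=\{p,1,3\},\quad S(1)=\{q,0,3\},\quad S(2)=\{0,1,3\}.
\end{gather*}
Over $\F_3$, take terminal vectors with sum zero, $f(p)=f(1)-f(2)$ and $f(q)=f(0)-f(2)$. This is a solution. Over $\F_2$, any three terminal vectors must form a basis, so the four sum to zero. Receivers $0$, $1$ and $3$ then force $f(p)=f(1)+f(2)$ and $f(q)=f(0)+f(2)$, and these do not span $f(3)$.

For the session paths $(1,p,0,q,1)$, $(2,p,0,2)$ and $(3,0,q,3)$, this graph even satisfies the intersection condition that defines Class Ia. The binary conclusion of \cite{CGK} therefore needs more than that condition for a single choice of paths.
\end{remark}

\section{Limits of the Criterion}\label{limits}
Networks that need vector codes are known, among them the M-network \cite{MEHK} and a network built from the non-Pappus matroid \cite{RSG}. We show that both phenomena occur with $\tau=3$. By \cite[Theorem 4]{CGK}, the three-unicast networks dual to the following graphs have no scalar linear solution.

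\begin{proposition}
There is a problem with $n=9$, $\tau=3$ and $\beta=6$ that has a matroid solution but no scalar linear code of length $6$ over any field.
\end{proposition}
\begin{IEEEproof}
Let $S(1),\dots,S(9)$ be
\begin{gather*}
\{2,6,9\},\ \{1,8\},\ \{7,9\},\ \{1,3\},\ \{2,3\},\\
\{4,5\},\ \{1,6\},\ \{5,7\},\ \{4,8\}.
\end{gather*}
The set $\{1,2,3\}$ is an FVS, and the blocks form the Pappus configuration. Omitting the line $\{2,6,9\}$ gives the non-Pappus matroid, which is a matroid solution. This matroid is represented by two-dimensional subspaces of $\F_3^6$ \cite{SiA}. They define a linear code of length $18$ and dimension $6$ in which the pair of symbols at $v$ is determined by those at $S(v)$. Broadcasting the syndrome gives rate $12/2=6$.

Suppose $f$ is a solution over a field. Then $f_1,f_2,f_3$ is a basis. Write
\begin{align*}
f_4&=af_1+bf_3,& f_5&=cf_2+df_3,& f_6&=ef_4+gf_5,\\
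f_7&=hf_1+if_6,& f_8&=jf_5+kf_7,& f_9&=lf_4+mf_8,
\end{align*}
and put $J=j+kig$ and $H=h+iea$. Receiver $2$ needs $cJ\neq0$ and $Jd+kieb=0$. If $b=0$, then $d=0$ and receiver $3$ fails. So $b\neq0$.

Modulo $f_3$ we have $f_7\equiv Hf_1+igf_5$ and $f_9\equiv(la+mkH)f_1+mJf_5$. Receiver $3$ needs these to be dependent, so
\begin{equation}\label{pappus}
Hmj=igla.
\end{equation}
Modulo $f_2$ we have $Jf_5\equiv-kie(f_4-af_1)$, and hence
\[
Jf_6\equiv e(gkia\,f_1+jf_4),\qquad f_9\equiv mkHf_1+lf_4.
\]
By (\ref{pappus}), these two vectors are dependent. Since $f_1$ and $f_4$ are independent modulo $f_2$, receiver $1$ needs $ej=l=0$, with the two vectors not both zero. If $j\neq0$, then $e=0$, and $Hm=0$ by (\ref{pappus}), so both are zero. If $j=0$, then $f_9$ is a multiple of $f_7$. The $f_2$-coordinate of $f_7$ is $igc$, which is nonzero because $cJ\neq0$. So receiver $3$ fails.
\end{IEEEproof}

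\begin{proposition}
There is a problem with $n=10$, $\tau=3$ and $\beta=7$ that has no matroid solution.
\end{proposition}
\begin{IEEEproof}
For $i\in\mathbb Z_5$ let
\[
S(a_i)=\{a_{i-1},b_i\},\qquad S(b_i)=\{a_{i+1},b_{i+1}\}.
\]
The set $\{b_0,a_2,a_4\}$ is an FVS. The five triangles $(a_i,a_{i+1},b_i)$ and the cycle through the five $b_i$ cover each vertex twice. Split every message in half and save one half-message on each of these six cycles. This gives rate $7$, so $\beta=7$ and $\tau=3$.

Suppose there is a matroid solution. By symmetry every vertex lies in an FVS of size three, and so has rank one. Let $W_i=\{a_i,b_i\}$. The set $W_i\cup W_{i+1}$ is spanned by $a_i$ and $b_{i+1}$, so its rank is at most two.

Call $i$ \emph{thin} if $W_i$ has rank one. The thin indices cut $\mathbb Z_5$ into arcs. The union of the $W_i$ along an arc, ends included, has rank at most two, because consecutive sets $W_i\cup W_{i+1}$ overlap in rank two. In particular, there must be at least two thin indices.

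We have $b_i\in\mathrm{cl}(W_{i+1})$. So an arc of length one has rank one. An arc of length two is spanned by its ends, since also $a_i\in\mathrm{cl}(\{a_{i-1},b_i\})$. At most two arcs are longer than one, and if there are two, one has length two. A longest arc therefore spans everything. The total rank is at most two, a contradiction.
\end{IEEEproof}

\section{Discussion}
When two of the three sessions share a bottleneck, the existence of a scalar linear index code of length $n-3$ is decided by a condition that involves no field. For general $\tau=3$, the minimal exceptions are configuration graphs of order at least nine, and the bound nine is attained.

Two questions remain open. The last example lies outside Class II, and we do not know whether a Class II problem with $\beta=n-3$ must have a matroid solution. We also do not know whether a matroid solution always implies $\beta=n-3$ when $\tau=3$. By Theorem \ref{general}, only problems whose critical minors are all configuration graphs are left to be decided.

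\end{document}
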